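# Data reduction for log-concave maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how far a data set can be compressed for log-concave density estimation in any fixed dimension $d$. The negative log-likelihood is infinite outside the support of a density, so coresets in the usual sense may need all $n$ points. We avoid this obstacle by extending the domain shifting approach of Lie and Munteanu from Poisson regression to log-concave densities. We show that every data set has a weighted subset of $O(\varepsilon^{-d/2}\log^{d/2+1}(1/\varepsilon))$ points whose maximum likelihood estimator, after an explicit shift, is $\varepsilon$-optimal on the full data. Up to the same shift, the subset preserves the likelihood of all competitive densities simultaneously. No assumption on moments, spread or the convex hull is needed, and the construction takes time linear in $n$. The best bound implied by earlier work is of order $\varepsilon^{-2d}$ and requires moment assumptions. We prove that $\Omega(\varepsilon^{-d/2})$ points are necessary. For $d\ge2$, we further prove that any summary from which an $\varepsilon$-optimal density can be recovered needs $\Omega(\varepsilon^{-d/2})$ bits.

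## 1 Introduction

Replacing a large data set by a small weighted subset is a standard way to make model fitting affordable. It is especially attractive for the log-concave maximum likelihood estimator (MLE) [6, 8]. This nonparametric estimator needs no tuning parameters, but it solves an optimization problem with one variable per data point, and its computation is a bottleneck already for $d\geq 2$ [17].

Let $P$ be the empirical distribution of $x_1,\dots,x_n\in\mathbb R^d$. The MLE minimizes
$$L_P(f)=-\int\log f\,dP$$
over all log-concave densities $f$. A *coreset* in the usual sense would be a distribution $Q$ on few data points with
$$|L_P(f)-L_Q(f)|\le\varepsilon\quad\text{for all } f.\tag{1}$$
Additive error is the natural notion, since a change of units adds a constant to the loss. It corresponds to a factor $e^{\pm\varepsilon}$ in the likelihood per point.

Guarantee (1) cannot be achieved. The MLE of $Q$ vanishes outside the convex hull of the points of $Q$, so omitting one extreme point makes its loss on $P$ infinite.

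Lie and Munteanu [15] met a similar singularity in Poisson regression. Their remedy, *domain shifting*, moves every solution slightly away from the boundary at which the loss diverges. They show that this costs little and build a coreset for the shifted solutions. We use this idea to answer two questions that the theory of log-concave estimation has left open. Can every data set be summarized in a size independent of $n$? If so, what is the right size?

### 1.1 Our contributions

Throughout, $d$ is fixed and all constants may depend on $d$.

1. We define an explicit shift $f\mapsto f^\varepsilon$ of log-concave densities. It removes the singularity and satisfies $f^\varepsilon\ge e^{-\varepsilon}f$ (Lemma 2.3).
2. We show that, up to this shift, every data set has a coreset of size $O(\varepsilon^{-d/2}\log^{d/2+1}(1/\varepsilon))$, computable in time linear in $n$ (Theorem 3.8).
3. We show that fitting the coreset and then shifting gives an $O(\varepsilon)$-optimal density for the full data (Theorem 4.1). The convex hull need not be stored.
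4. We prove that coresets need $\Omega(\varepsilon^{-d/2})$ points for every $d\geq 1$ (Lemma 6.1).
5. For $d\ge2$, we prove an $\Omega(\varepsilon^{-d/2})$ bit lower bound against arbitrary summaries, even if only one near-optimal density must be recovered (Theorem 6.3).

### 1.2 Our techniques

We lift each point $x$ to $(1,x)\in\mathbb R^{d+1}$. The negative log-density then becomes the gauge of a convex set, and our shift adds a small ball to that set. Distant outliers become long vectors. Since gauges are homogeneous, they need no separate treatment, and this is why no moment assumption appears.

A shifted loss can still have slope $1/\varepsilon$. Treating it as a Lipschitz function would require accuracy $\varepsilon^2$. However, the shift lowers the loss of each point in proportion to the slope at that point. We can therefore afford an error of about $\varepsilon$ times the *average* slope on the data. The losses of bounded average slope form a convex class whose $\ell_1$ entropy at scale $\varepsilon$ is about $\varepsilon^{-d/2}$.

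We turn this entropy bound into a coreset by linear programming. A program with a random objective deletes a constant fraction of the points. If it did not, its dual solution would be a member of the class that reproduces most of the random signs, which the entropy bound rules out.

For the bit lower bound, we hide one bit in each cell of a grid of side about $\sqrt\varepsilon$. The difficulty is that a convex function might collect the whole gain in likelihood from a few cells, using long sharp creases. We choose perturbations that are nearly invisible to such creases. An argument of Alexandrov shows that the remaining gain is spread over many cells.

### 1.3 Related work

Existence and uniqueness of the estimator are established in [6, 8]. It can be approximated in time polynomial in $n$, $d$ and $1/\varepsilon$ [1].

The closest result is due to Barber and Samworth [2]. They prove that the squared Hellinger distance between two fitted densities is at most a constant times the square root of the normalized Wasserstein distance between the inputs. Under sufficient moment assumptions, this yields subsamples of size $\tilde O(\varepsilon^{-2d})$ with squared Hellinger error $\varepsilon$. Their proof uses the Lipschitz majorants of [8], which are a precursor of our shift.

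For log-concave samples and $d\ge2$, the minimax rate is $n^{-2/(d+1)}$ up to a logarithm [13, 14]. Uniform subsampling thus needs $\Omega(\varepsilon^{-(d+1)/2})$ points even on well-behaved data, which is polynomially more than our coresets.

Coresets for semiparametric transformation models were given in [7]. Like [15], they rely on a convex hull approximation. Repeated reduction by discrepancy is a classical route to coresets [5, 11]. Partial coloring with a random linear objective is due to Eldan and Singh [9]. Related partial coloring theorems assume a lower bound on Gaussian measure [16], whereas we argue directly from $\ell_1$ covering numbers. The exponent $d/2$ also governs quadrature of convex functions on a cube [12], and Lemma 6.1 uses the fooling argument familiar from that setting.

## 2 Preliminaries and the log-concave model

Log-concave densities are taken to be upper semicontinuous. We write $\mathrm{OPT}(P)=\min_fL_P(f)$ and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. We assume that the data do not lie in a hyperplane, which is exactly the condition for the MLE to exist [8]. The Euclidean norm is $\|\cdot\|$, the unit ball of $\mathbb R^{d+1}$ is $\mathbb B$, and $\varepsilon\in(0,1/2]$.

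We use two published facts.

* **Envelope bound** [10]; see [17, Lemma 3.2]. There are $A_d>0$ and $B_d$ such that every log-concave density with mean zero and identity covariance satisfies $f(x)\le\exp(B_d-A_d\|x\|)$.
* **Bronshtein's theorem** [4]. For $\rho\le1$, the nonempty compact convex subsets of a fixed ball in $\mathbb R^{m+1}$ can be divided into $\exp(O(\rho^{-m/2}))$ classes of Hausdorff diameter at most $\rho$. The same bound holds in the supremum norm for convex functions on $[0,1]^m$ with bounded values and bounded Lipschitz constant.

Call a distribution $R$ *$\alpha$-conditioned* if
$$\int\|(1,x)\|\,dR\le\alpha\qquad\text{and}\qquad\int|\langle p,(1,x)\rangle|\,dR\ge\|p\|/\alpha\quad\text{for all }p\in\mathbb R^{d+1}.$$
An invertible affine map changes all losses by the same constant. By the next lemma, conditioning is therefore no restriction on the data.

**Lemma 2.1.** *There is $\alpha=\alpha(d)$ such that every data set can be made $\alpha$-conditioned by an invertible affine map. The map can be computed with $O(n)$ operations in $d+1$ passes.*

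Define
$$\mathcal F_\kappa=\{f\text{ a log-concave density}: f(x)\le\exp(\kappa-\|(1,x)\|/\kappa)\text{ for all }x\}.$$

**Lemma 2.2.** *For all $\alpha,\Gamma$ there is $\kappa$ such that $f\in\mathcal F_\kappa$ whenever $f$ is a log-concave density and $L_R(f)\le\Gamma$ for some $\alpha$-conditioned $R$.*

The density proportional to $e^{-\|x\|}$ shows that there is a constant $\Gamma$ with $\mathrm{OPT}(R)\le\Gamma-1$ for all $2\alpha$-conditioned $R$. We fix $\kappa$ by applying Lemma 2.2 to $2\alpha$ and $\Gamma$. Then $\mathcal F_\kappa$ contains every density whose loss on such an $R$ is within $1$ of the optimum. Enlarging $\alpha$, $\Gamma$ or $\kappa$ only changes constants in our results.

We now define the shift. The *gauge* of a compact convex set $B\ni0$ is $\|v\|_B=\inf\{t>0:v\in tB\}$, which may be infinite. For $f\in\mathcal F_\kappa$, let $G=\kappa-\log f$ and
$$B_f=\text{closure of }\{(s,z):s>0,\ sG(z/s)\le1\}.$$
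The perspective of a convex function is convex, and $G$ is lower semicontinuous. Hence $B_f$ is convex, $0\in B_f\subseteq\kappa\mathbb B$, and $G(x)=\|(1,x)\|_{B_f}$. Put
$$G_\sigma(x)=\|(1,x)\|_{B_f+\sigma\mathbb B}.$$
This function is convex, $(1/\sigma)$-Lipschitz, and at most $G$.

**Lemma 2.3.** *There is a constant $c>0$ such that, for $\sigma=c\varepsilon$ and all $f\in\mathcal F_\kappa$,*
$$\int e^{-G_\sigma}\le e^\varepsilon\int e^{-G}.$$
*In particular, the log-concave density $f^\varepsilon:=e^{-G_\sigma}/\int e^{-G_\sigma}$ satisfies $f^\varepsilon\ge e^{-\varepsilon}f$.*

The shift thus moves a density by at most $\varepsilon$ in total variation. It depends on the data only through the choice of coordinates.

**Definition 2.4.** Let $P$ be $\alpha$-conditioned. A distribution $Q$ on a subset of its points is an *$\varepsilon$-coreset* if
$$L_Q(f^\varepsilon)\le L_P(f)+\varepsilon\quad\text{and}\quad L_P(f^\varepsilon)\le L_Q(f)+\varepsilon\qquad\text{for all }f\in\mathcal F_\kappa.\tag{2}$$

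## 3 Coreset construction

We first work with arbitrary finite families $V=(v_i)$ of nonzero vectors in $\mathbb R^{d+1}$. For a compact convex set $B\ni 0$ with radius $r(B)=\max_{b\in B}\|b\|>0$, let
$$F_V(B)=\sum_i\|v_i\|_B,\qquad B^\sigma=B+\sigma\, r(B)\,\mathbb B.$$
Call $V$ and $W$ *$\sigma$-close* if $F_W(B^\sigma)\le F_V(B)$ and $F_V(B^\sigma)\le F_W(B)$ for all such $B$. By scaling, it suffices to check this for $r(B)=1$. A *reweighting* of $V$ is a family $(w_iv_i)$ with $w_i\ge0$, from which the zero vectors are dropped.

The first lemma shows that a shift lowers the loss most where the loss is steep.

**Lemma 3.1.** *Let $r(B)=1$, $0<\tau'<\tau\le1$ and $v\ne0$. Every subgradient $p$ of $\|\cdot\|_{B^\tau}$ at $v$ satisfies $1/2\le\|p\|\le1/\tau$ and*
$$\|v\|_{B^{\tau'}}-\|v\|_{B^\tau}\ge\tfrac12(\tau-\tau')\|v\|\|p\|.$$

**Lemma 3.2.** *Let $\sigma,\tau\in(0,1]$.*

*(a) If $U,V$ are $\sigma$-close and $V,W$ are $\tau$-close, then $U,W$ are $((1+\sigma)(1+\tau)-1)$-close. Unions of $\sigma$-close pairs are $\sigma$-close.*

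*(b) If $(1+\sigma)^{-1}\le\lambda\le1+\sigma$, then $V$ and $\lambda V$ are $\sigma$-close.*

*(c) If $\sum_i\|v_i-v_i'\|\le\frac{\sigma^2}{16}\min\{\sum_i\|v_i\|,\sum_i\|v_i'\|\}$, then $(v_i)$ and $(v_i')$ are $\sigma$-close.*

### 3.1 Bounding the entropy

Let $\sum_{i=1}^k\|v_i\|=1$ and $\rho\in(0,1]$. Define $\mathcal A_\rho\subset\mathbb R^k$ as the set of all vectors $(\langle p_i,v_i\rangle)_{i\le k}$, where $p_1,\dots,p_k\in\mathbb R^{d+1}$ satisfy
$$\langle p_i,v_i\rangle\ge\max\{0,\langle p_j,v_i\rangle\}\ \text{ for all }i,j,\qquad\max_i\|p_i\|_1\le\frac1\rho,\qquad\sum_i\|v_i\|\|p_i\|_1\le1.\tag{3}$$
This is a polytope containing $0$. It describes the values of losses with bounded average slope.

**Lemma 3.3.** *The set $\mathcal A_\rho$ can be covered by $\exp(O(\rho^{-d/2}\log(2/\rho)))$ balls of $\ell_1$ radius $3\rho$.*

### 3.2 Bounding the discrepancy

The next lemma converts a covering bound into a change of weights.

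**Lemma 3.4.** *Let $\mathcal A=-\mathcal A\subset\mathbb R^k$ be a polytope that can be covered by $e^{k/16}$ balls of $\ell_1$ radius $r$. Draw $\xi$ uniformly from $\{\pm1\}^k$. Let $y$ maximize $\langle\xi,y\rangle$ subject to $y\in[-1,1]^k$ and $\langle a,y\rangle\le8r$ for all $a\in\mathcal A$. With probability at least $1-e^{-k/16}$, at least $k/8$ coordinates of $y$ are $\pm1$.*

### 3.3 Combining the results into a coreset

Let $k(\sigma)=C\sigma^{-d/2}\log^{d/2+1}(4/\sigma)$ for a sufficiently large constant $C$. The weights $1+y_i$ give one round of reduction.

**Lemma 3.5.** *Let $\sigma\in(0,1]$. Every family of $k\ge k(\sigma)$ vectors has a $\sigma$-close reweighting with at most $15k/16$ vectors. It is found with probability at least $1/2$ by one linear program of size polynomial in $k$.*

The errors of successive rounds form a geometric series.

**Theorem 3.6.** *Let $\sigma\in(0,1]$. Every family of $n$ vectors in $\mathbb R^{d+1}$ has a $\sigma$-close reweighting with $O(k(\sigma))$ vectors.*

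We apply this to the lifted data $V=((1,x_i)/n)_{i\le n}$.

**Lemma 3.7.** *Let $P$ be $\alpha$-conditioned. Let $W=(w_j(1,z_j))_j$, with $w_j>0$, be $c'\varepsilon$-close to $V$ for a sufficiently small constant $c'$. Then $Q=\sum_jw_j\delta_{z_j}/\sum_jw_j$ is $2\alpha$-conditioned and satisfies (2).*

**Theorem 3.8.** *In the coordinates of Lemma 2.1, every data set has a $2\alpha$-conditioned $\varepsilon$-coreset of size*
$$O\big(\varepsilon^{-d/2}\log^{d/2+1}(1/\varepsilon)\big).$$
*It can be computed with $O(n)$ arithmetic and rounding operations, plus an expected number of $O(\log(1/\varepsilon))$ linear programs, each with $\mathrm{poly}(1/\varepsilon)$ variables and constraints.*

## 4 Main approximation result

To fit the model, we run any solver for the weighted MLE on the coreset and shift its output. The reduced problem has no additional constraints.

**Theorem 4.1.** *Let $f^*$ be the MLE of $P$, and let $Q$ be the coreset from Theorem 3.8. Let $\tilde f$ be a log-concave density with $L_Q(\tilde f)\le\mathrm{OPT}(Q)+\varepsilon$. Then $\tilde f\in\mathcal F_\kappa$ and*
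$$\mathrm{OPT}(P)\le L_P(\tilde f^\varepsilon)\le\mathrm{OPT}(P)+3\varepsilon.$$
*Moreover, $|\mathrm{OPT}(P)-\mathrm{OPT}(Q)|\le\varepsilon$ and $H^2(\tilde f,f^*)\le8\varepsilon$.*

The last two guarantees do not involve the shift.

## 5 Extreme points, storage and streams

**Extreme points.** The method of [15] keeps the extreme points of the data, or an approximation of their hull, to enforce feasibility. Our shifted densities are positive everywhere, and (2) already accounts for data outside the hull of the coreset. Theorem 3.8 applies even when all $n$ points are extreme.

**Storage.** Let the coreset have $k$ points. Round each coordinate of its weighted lifted vectors up to a multiple of $c''\varepsilon^2/k$, for a small constant $c''$. By Lemmas 3.2 and 3.7, the resulting distribution still satisfies (2) and the conclusions of Theorem 4.1, after adjusting constants. A conditioned data set can thus be summarized in $O(\varepsilon^{-d/2}\log^{d/2+2}(1/\varepsilon))$ bits.

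**Streams.** Lemma 3.2(a) gives the two properties needed for merge and reduce [5]. Once the coordinates are fixed, we apply Theorem 3.6 with $\sigma=\Theta(\varepsilon/\log n)$ at each of $O(\log n)$ levels. This builds a coreset in one pass and keeps $\varepsilon^{-d/2}\mathrm{polylog}(n/\varepsilon)$ points, apart from the working space of the linear programs.

## 6 Lower bounds

Here $\varepsilon$ is sufficiently small. We take the constants $\alpha,\Gamma,\kappa$ large enough that the instances below are $\alpha$-conditioned and the test densities lie in $\mathcal F_\kappa$.

**Lemma 6.1.** *For every $d\ge1$ there is a data set for which every $\varepsilon$-coreset has $\Omega(\varepsilon^{-d/2})$ points.*

One might hope to do better with another kind of summary, or by asking only for one good density. To rule this out, we need a perturbation that long creases cannot exploit.

For a convex function $g$ on a cube, let $g^\partial$ be the largest convex function on the cube that is at most $g$ on the boundary. Then $g^\partial\ge g$, with equality on the boundary. Let $I=[0,1]^d$. Let $\mathcal E$ consist of the functions $(g|_I)^\partial$, where $g$ is convex on $[-\frac12,\frac32]^d$ and $|g|\le1$.

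**Lemma 6.2.** *Let $d\ge2$. There are constants $c_0,C_0>0$ with the following property. For every $\eta>0$ there are an integer $M$ and a smooth function $\Psi$, supported in the interior of $I$ and orthogonal to all polynomials of degree at most two, such that*
$$|\Psi|\le1,\qquad\int\Psi^2=c_0,\qquad\|\nabla^2\Psi\|\le C_0M^2,\qquad\sup_{u\in\mathcal E}\Big|\int\Psi u\Big|\le\eta M^{-2}.$$

**Theorem 6.3.** *Let $d\ge2$. Suppose that an encoder maps every $\alpha$-conditioned data set to at most $s$ bits. Suppose that, from these bits, a decoder outputs a log-concave density $f$ with $L_P(f)\le\mathrm{OPT}(P)+\varepsilon$ with probability at least $1/2$. Then $s=\Omega(\varepsilon^{-d/2})$, even if the two share randomness and have unlimited running time.*

## 7 Concluding remarks

The optimal coreset size for log-concave maximum likelihood is $\varepsilon^{-d/2}$ up to logarithmic factors, with no assumptions on the data. For $d\ge2$, the same exponent governs the number of bits needed for optimization alone. We have not removed the logarithmic factors or optimized the constants in $d$. For $d=1$, our lower bound concerns coresets and does not exclude smaller summaries for optimization alone. It would also be interesting to attain the optimal size in a single pass, without first computing the coordinates.

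## References

[1] B. Axelrod, I. Diakonikolas, A. Sidiropoulos, A. Stewart, G. Valiant. A polynomial time algorithm for log-concave maximum likelihood via locally exponential families. *NeurIPS*, 2019.

[2] R. F. Barber, R. J. Samworth. Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli*, 2021.

[3] U. Betke, M. Henk. Approximating the volume of convex bodies. *Discrete Comput. Geom.*, 1993.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

[5] B. Chazelle, J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 1996.

[6] M. Cule, R. Samworth, M. Stewart. Maximum likelihood estimation of a multi-dimensional log-concave density. *J. R. Stat. Soc. B*, 2010.

[7] Z. Ding, K. Ickstadt, N. Klein, A. Munteanu, S. Omlor. Scalable learning of multivariate distributions via coresets. arXiv:2603.19792, 2026.

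[8] L. Dümbgen, R. Samworth, D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Ann. Statist.*, 2011.

[9] R. Eldan, M. Singh. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures Algorithms*, 2018.

[10] D. Fresen. A multivariate Gnedenko law of large numbers. *Ann. Probab.*, 2013.

[11] Z. Karnin, E. Liberty. Discrepancy, coresets, and sketches in machine learning. *COLT*, 2019.

[12] C. Katscher, E. Novak, K. Petras. Quadrature formulas for multivariate convex functions. *J. Complexity*, 1996.

[13] A. K. H. Kim, R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

[14] G. Kur, Y. Dagan, A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315, 2019.

[15] H. C. Lie, A. Munteanu. Data subsampling for Poisson regression with pth-root-link. *NeurIPS*, 2024.

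[16] V. Reis, T. Rothvoss. Vector balancing in Lebesgue spaces. *Random Structures Algorithms*, 2023.

[17] R. J. Samworth. Nonparametric inference under shape constraints: past, present and future. arXiv:2509.26040, 2025.

## A Proofs for the log-concave model

**Proof of Lemma 2.1.** We use a greedy procedure in the manner of [3]. Center the data and let $Z=\{\frac1n\sum_it_ix_i:|t_i|\le1\}$. The support function of $Z$ is $u\mapsto\int|\langle u,x\rangle|\,dP$. For a given $u$, the maximizer $\frac1n\sum_i\operatorname{sign}(\langle u,x_i\rangle)x_i$ is found in one pass.

For $j=1,\dots,d$, choose $u_j\ne0$ orthogonal to $z_1,\dots,z_{j-1}$, and let $z_j$ maximize $\langle u_j,\cdot\rangle$ over $Z$. The maximum is positive, so we can scale $u_j$ to make it $1$. The matrix $(\langle u_j,z_i\rangle)$ is triangular, with unit diagonal and entries in $[-1,1]$. Every $z\in Z$ satisfies $|\langle u_j,z\rangle|\le1$. By back substitution, its coordinates in the basis $(z_i)$ are at most $2^d$ in absolute value.

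Use this basis. Then $\int\|x\|\,dP\le d2^d$ and $\int|\langle u,x\rangle|\,dP\ge\|u\|_\infty$. Since the mean is zero, every $p=(p_0,u)$ satisfies
$$\int|p_0+\langle u,x\rangle|\,dP\ge\max\{|p_0|,\|u\|_\infty-|p_0|\}\ge\|p\|_\infty/2.\qquad\square$$

**Proof of Lemma 2.2.** Let $f$ have mean $\mu$, and let its covariance have eigenvalues $s_j^2$ with orthonormal eigenvectors $u_j$. The envelope bound gives
$$-\log f(x)\ge-B_d+\sum_j\Big(\frac{A_d|\langle u_j,x-\mu\rangle|}{d\,s_j}+\log s_j\Big).\tag{4}$$
Integrating against $R$ yields
$$\Gamma+B_d\ge\sum_j\Big(\frac{A_d\sqrt{1+\langle u_j,\mu\rangle^2}}{d\,\alpha\, s_j}+\log s_j\Big).$$
Each summand is bounded below by a constant, so each is also bounded above. Hence $s_j$, $1/s_j$ and $|\langle u_j,\mu\rangle|$ are bounded in terms of $d,\alpha,\Gamma$. Substituting these bounds into (4) proves the claim. $\square$

**Proof of Lemma 2.3.** Let $\sigma\le1$, $K_t=\{G\le t\}$ and $\nu(t)=\operatorname{vol}K_t$. Both $K_t$ and $\{G_\sigma\le t\}$ lie in the ball of radius $(\kappa+1)t$. We use
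$$\int e^{-G_\sigma}=\int_0^\infty e^{-t}\operatorname{vol}\{G_\sigma\le t\}\,dt.$$
The range $t>1/(2\sigma)$ contributes $O(\sigma)$.

Let $t\le1/(2\sigma)$ and $G_\sigma(x)\le t$. There is $(s,z)\in tB_f$ within distance $\sigma t$ of $(1,x)$, so $s\ge1-\sigma t\geq 1/2$. The point $y=z/s$ satisfies
$$G(y)\le t/s\le t':=t+2\sigma t^2\le2t$$
and
$$\|x-y\|\le\|x-z\|+|s-1|\|y\|\le\sigma t(1+2\kappa t).$$
For a convex set in a ball of radius $R$, taking the $r$-neighborhood increases the volume by $O(r(R+r)^{d-1})$. Therefore
$$\operatorname{vol}\{G_\sigma\le t\}\le\nu(t')+O(\sigma(1+t)^{2d}).$$
Since $e^{-t}\le e^{-t'}+2\sigma t^2e^{-t}$ and $dt'/dt\ge1$, we obtain
$$\int e^{-G_\sigma}\le\int_0^\infty e^{-t'}\nu(t')\,dt'+O(\sigma)=\int e^{-G}+O(\sigma).$$
As $\int e^{-G}=e^{-\kappa}$ is a constant, the first claim follows. The second follows from $G_\sigma\le G$. $\square$

## B Proofs for coreset construction

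**Proof of Lemma 3.1.** A subgradient satisfies $\langle p,v\rangle=\|v\|_{B^\tau}$ and $\langle p,u\rangle\le1$ for all $u\in B^\tau$. Since $\tau\mathbb B\subseteq B^\tau\subseteq2\mathbb B$, we get $1/2\le\|p\|\le1/\tau$.

On $B^{\tau'}$ we have $\langle p,u\rangle\le1-(\tau-\tau')\|p\|$. Taking $u=v/\|v\|_{B^{\tau'}}$ gives
$$\|v\|_{B^{\tau'}}-\|v\|_{B^\tau}\ge(\tau-\tau')\|p\|\,\|v\|_{B^{\tau'}}.$$
Finally, $\|v\|_{B^{\tau'}}\ge\|v\|/2$. $\square$

**Proof of Lemma 3.2.** Part (a) follows from $(B^\sigma)^\tau=B^{(1+\sigma)(1+\tau)-1}$ and the additivity of $F$. Part (b) follows from $B^\sigma\supseteq(1+\sigma)B$.

For (c), let $r(B)=1$ and let $m$ be the minimum in the statement. The gauge of $B^{\sigma/2}$ is $(2/\sigma)$-Lipschitz, so the two sums differ by at most $\sigma m/8$ at $B^{\sigma/2}$. By Lemma 3.1, each sum decreases by at least $\sigma m/8$ from $B^{\sigma/2}$ to $B^\sigma$. Each sum at $B^\sigma$ is thus at most the other at $B^{\sigma/2}$, and hence at most the other at $B$. $\square$

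**Proof of Lemma 3.3.** Given $(p_i)$ satisfying (3), let $h(u)=\max\{0,\max_j\langle p_j,u\rangle\}$. Then $h(v_i)=\langle p_i,v_i\rangle$. Let $T$ run through $\rho,2\rho,4\rho,\dots$, up to the first value that is at least $1/\rho$. Put
$$K_T(h)=\{u\in2\mathbb B:h(u)\le T\}.$$
By Bronshtein's theorem, the functions $h$ fall into $\exp(O(\rho^{-d/2}\log(2/\rho)))$ groups with the following property. For $h,h'$ in the same group and every $T$, the sets $K_T(h)$ and $K_T(h')$ have Hausdorff distance at most $\rho$.

Take such $h,h'$ and let $u=v_i/\|v_i\|$. Set $t=\max\{h'(u),\rho\}\le1/\rho$, and choose $T\in[t,2t]$. Then $(T/t)u\in K_T(h')$, so this point is within $\rho$ of $K_T(h)$. Consequently
$$(T/t)\,h(u)=\langle p_i,(T/t)u\rangle\le T+\rho\|p_i\|.$$
This gives $h(u)\le h'(u)+\rho(1+\|p_i\|)$. Exchanging the roles of $h$ and $h'$ and summing yields
$$\sum_i|h(v_i)-h'(v_i)|\le\rho\sum_i\|v_i\|(1+\|p_i\|+\|p_i'\|)\le3\rho.\qquad\square$$

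**Proof of Lemma 3.4.** The program is feasible, since $y=0$ satisfies the constraints. Its optimality conditions give $\xi=\lambda a+z$, where

* $\lambda\ge0$, $a\in\mathcal A$ and $\lambda\langle a,y\rangle=8r\lambda$;
* $z_iy_i\ge0$ for all $i$, and $z_i=0$ whenever $|y_i|<1$.

Thus $8r\lambda\le\langle\xi,y\rangle\le k$, and so $\lambda a\in\frac{k}{8r}\mathcal A$.

Cover $\frac{k}{8r}\mathcal A$ by at most $e^{k/16}$ balls of $\ell_1$ radius $k/8$, chosen independently of $\xi$. For a center $b$, let $\operatorname{sign}(b)\in\{\pm1\}^k$, with zeros mapped to $1$. By Hoeffding's inequality, $\xi$ differs from $\operatorname{sign}(b)$ in at most $k/4$ coordinates with probability at most $e^{-k/8}$. With probability at least $1-e^{-k/16}$, this happens for no center.

In that case, take a center $b$ with $\|\lambda a-b\|_1\le k/8$. If $\xi_i\ne\operatorname{sign}(b_i)$ and $|y_i|<1$, then $|\lambda a_i-b_i|=|\xi_i-b_i|\ge1$. There are at most $k/8$ such indices. Hence at least $k/8$ indices have $|y_i|=1$. $\square$

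**Proof of Lemma 3.5.** Scale $V$ so that $\sum_i\|v_i\|=1$. Set
$$J=\lceil4\log_2(4/\sigma)\rceil,\qquad\delta=\frac{\sigma}{2J},\qquad\rho=\frac{\delta}{96\sqrt{d+1}}.$$
By Lemma 3.3 and $k\ge k(\sigma)$, the polytope $\mathcal A=\mathcal A_\rho-\mathcal A_\rho$ satisfies the hypothesis of Lemma 3.4 with $r=6\rho$. By (3), it is a linear image of a polytope with $O(k^2)$ constraints. Duality therefore expresses the program for $y$ as a linear program of polynomial size.

On success, replace $y$ by $-y$ if necessary, so that at least $k/16$ coordinates equal $-1$. Let $W=((1+y_i)v_i)$. It remains to prove that $V$ and $W$ are $\sigma$-close.

Fix $B$ with $r(B)=1$. For $0\le j\le J$, let
$$\tau_j=\sigma/2+j\delta,\qquad a_j=F_V(B^{\tau_j}),\qquad b_j=F_W(B^{\tau_j}).$$
For $j\ge1$, choose subgradients $p_i$ of $\|\cdot\|_{B^{\tau_j}}$ at $v_i$, and put $S_j=\sum_i\|v_i\|\|p_i\|$. Lemma 3.1 gives
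$$S_j\ge\tfrac12,\qquad\|p_i\|\le2/\sigma,\qquad a_{j-1}-a_j\ge\delta S_j/2.\tag{5}$$
The vectors $p_i/(\sqrt{d+1}\,S_j)$ satisfy (3), because $4/\sigma\le1/\rho$. Since $|\langle a,y\rangle|\le48\rho$ on $\mathcal A_\rho$, it follows that
$$|a_j-b_j|\le48\rho\sqrt{d+1}\,S_j=\delta S_j/2\le a_{j-1}-a_j.\tag{6}$$
For $j=J$, this gives the first inequality of closeness: $F_W(B^\sigma)=b_J\le a_{J-1}\le F_V(B)$.

For the second, (6) and $b_j\le b_0$ imply $a_j-b_0\le\frac12(a_{j-1}-b_0)$. Since $a_0\le2/\sigma$ and $b_0\geq 0$,
$$a_{J-1}-b_0\le2^{2-J}/\sigma\le\delta/4.$$
The last step uses $2^{J/2}\ge16/\sigma^2$ and $2^{J/2}\ge2J$, where the latter holds because $J\ge8$. By (5),
$$F_V(B^\sigma)=a_J\le a_{J-1}-\delta/4\le b_0\le F_W(B).\qquad\square$$

**Proof of Theorem 3.6.** Let $\sigma_0$ be a small constant multiple of $\sigma$. Group the directions $v_i/\|v_i\|$ by a grid whose cells have diameter at most $\sigma_0^2/16$. Only $O(\sigma_0^{-2d})$ cells meet the unit sphere. In each group, turn every vector to the direction of one member, keeping its length, and add the resulting parallel vectors. Adding vectors of the same direction does not change $F$. By Lemma 3.2(c), this takes $O(n)$ operations and gives a $\sigma_0$-close reweighting.

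While the current size $k$ is at least $k(\sigma_0)$, apply Lemma 3.5 with the parameter $\sigma'\le\sigma_0$ defined by $k(\sigma')=k$. Repeat a round if it deletes too few vectors. There are $O(\log(2/\sigma))$ successful rounds.

The round that is followed by $m$ further rounds starts with at least $(16/15)^mk(\sigma_0)$ vectors. For $\theta\le1$ we have $k(\theta\sigma_0)\le\theta^{-(d+1)}k(\sigma_0)$. The parameter of that round is therefore at most $(15/16)^{m/(d+1)}\sigma_0$. These parameters sum to $O(\sigma_0)$, and Lemma 3.2(a) completes the proof. $\square$

**Proof of Lemma 3.7.** Write $\tau=c'\varepsilon$. If a norm lies between $\|\cdot\|$ and $2\|\cdot\|$, its unit ball $B$ satisfies $B^\tau\subseteq(1+2\tau)B$. Its sums over $V$ and $W$ then agree up to a factor $1+2\tau$.

Apply this to $\|v\|$ and to $\|v\|+|\langle p,v\rangle|$, where $\|p\|=1$. The sums of $|\langle p,v\rangle|$ over $V$ and $W$ differ by at most $6\alpha\tau$. Taking $p=(1,0,\dots,0)$ shows that $|\sum_jw_j-1|\le6\alpha\tau$. Hence $Q$ is $2\alpha$-conditioned for small $c'$. By Lemma 3.2(a,b), its lifted family is $O(\tau)$-close to $V$.

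Choose $c'$ so that this closeness parameter is at most $\sigma/\kappa$, with $\sigma$ from Lemma 2.3. Since $r(B_f)\le\kappa$, we obtain $\int G_\sigma\,dQ\le\int G\,dP$. Therefore
$$L_Q(f^\varepsilon)=\int G_\sigma\,dQ+\log\int e^{-G_\sigma}\le\int G\,dP+\log\int e^{-G}+\varepsilon=L_P(f)+\varepsilon.$$
The other inequality is symmetric. $\square$

**Proof of Theorem 3.8.** Combine Lemma 2.1, the construction in Theorem 3.6, and Lemma 3.7. $\square$

## C Proofs for main approximation result

**Proof of Theorem 4.1.** By the choice of $\kappa$, the densities $f^*$, $\tilde f$ and the MLE of $Q$ lie in $\mathcal F_\kappa$. Applying (2) to the two MLEs gives $|\mathrm{OPT}(P)-\mathrm{OPT}(Q)|\le\varepsilon$. Hence
$$L_P(\tilde f^\varepsilon)\le L_Q(\tilde f)+\varepsilon\le\mathrm{OPT}(Q)+2\varepsilon\le\mathrm{OPT}(P)+3\varepsilon.$$
Put $f=\tilde f^\varepsilon$. The function $\sqrt{ff^*}$ is log-concave and has integral $1-H^2(f,f^*)/2>0$. Its normalization competes with $f^*$, so
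$$\mathrm{OPT}(P)\le\tfrac12L_P(f)+\tfrac12\mathrm{OPT}(P)+\log\big(1-\tfrac12H^2(f,f^*)\big).$$
It follows that $H^2(f,f^*)\le L_P(f)-\mathrm{OPT}(P)\le3\varepsilon$. Also, $f\ge e^{-\varepsilon}\tilde f$ gives $H^2(f,\tilde f)\le2-2e^{-\varepsilon/2}\le\varepsilon$. By the triangle inequality, $H^2(\tilde f,f^*)\le(1+\sqrt3)^2\varepsilon\le8\varepsilon$. $\square$

## D Proofs for lower bounds

**Proof of Lemma 6.1.** Let the data be the centers of the $m^d$ equal subcubes of $[-1,1]^d$. Suppose that an $\varepsilon$-coreset $Q$ has support $S$ with $|S|\le m^d/2$. Define
$$u_1(x)=\tfrac12\|x\|^2,\qquad u_2(x)=\max_{z\in S}\big(\langle z,x\rangle-\tfrac12\|z\|^2\big)=u_1(x)-\tfrac12\operatorname{dist}(x,S)^2.$$
Let $f_i$ be the density proportional to $e^{-u_i}$ on the cube.

At each point $x$ of the cube, $G=\kappa-\log f_i$ has a supporting affine function with a coefficient vector $p$ of norm $O(1)$. We have $\langle p,\cdot\rangle\le1+\sigma\|p\|$ on $B_{f_i}+\sigma\mathbb B$. Thus
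$$G_\sigma(x)\ge G(x)/(1+\sigma\|p\|)\ge G(x)-O(\varepsilon).$$
Together with (2), this gives $|L_P(f_i)-L_Q(f_i)|=O(\varepsilon)$ for $i=1,2$. Since $u_1=u_2$ on $S$, it follows that $\int(u_1-u_2)\,dP=O(\varepsilon)$.

At least half of the data points are at distance at least $2/m$ from $S$, so this integral is at least $1/m^2$. We reach a contradiction when $m$ is a sufficiently small constant multiple of $\varepsilon^{-1/2}$. $\square$

**A bound on second differences.** Both remaining proofs use the following estimate. Divide a cube of side at most $1$ into cells of side $\delta$ with centers $z_j$. Let $g$ be convex and $O(1)$-Lipschitz on the $d\delta$-neighborhood of the cube. Let $\ell_j$ be a supporting affine function of $g$ at $z_j$, and put
$$D_j=\sum_{i=1}^d\big(g(z_j+d\delta e_i)+g(z_j-d\delta e_i)-2g(z_j)\big).$$
Then
$$0\le g-\ell_j\le D_j\ \text{ on }z_j+[-\delta,\delta]^d,\qquad D_j=O(\delta),\qquad\sum_jD_j=O(\delta^{2-d}).\tag{7}$$
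The first bound holds because this cube lies in the convex hull of the points $z_j\pm d\delta e_i$. The second follows from Lipschitz continuity. For the third, the second differences in direction $e_i$ telescope to $O(\delta)$ along each of the $O(\delta^{1-d})$ grid lines in that direction.

**Proof of Lemma 6.2.** Fix a nonzero smooth $\psi$ with $|\psi|\le1$, supported in the interior of $I$ and orthogonal to all polynomials of degree at most two. A scaled third derivative of a bump function is an example. Divide $[\frac13,\frac23]^d$ into $M^d$ cells, and let $\psi_j$ be the copy of $\psi$ on cell $j$, with the same amplitude. For all signs $\xi_j$, the function $\Psi=\sum_j\xi_j\psi_j$ has all the required properties except possibly the last, with $c_0,C_0$ independent of $M$.

A function in $\mathcal E$ is determined by its boundary values, and this dependence is $1$-Lipschitz in the supremum norm. On each facet of $I$, the boundary values form a bounded, $O(1)$-Lipschitz convex function of $d-1$ variables. By Bronshtein's theorem, $\mathcal E$ has $t$-nets of size $\exp(O(t^{-(d-1)/2}))$.

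Every $u\in\mathcal E$ is convex with $|u|\le1$, so it is $O(1)$-Lipschitz on $[\frac16,\frac56]^d$. Let $a(u)=(\int\psi_ju)_j$. For large $M$, (7) gives
$$\|a(u)\|_1=O(M^{-2}),\qquad\|a(u)\|_\infty=O(M^{-d-1}).$$
If $\|u-u'\|_\infty=O(t)$, then $\|a(u)-a(u')\|_\infty=O(M^{-d}\min\{t,1/M\})$. Using $\min\{t,1/M\}\le\sqrt{t/M}$, we get
$$\|a(u)-a(u')\|_2^2=O(t^{1/2}M^{-d-5/2}).$$

Choose $\xi$ uniformly at random. Chain through the nets at dyadic scales $t$ from $1$ down to $t_0=M^{-2-1/(2d)}$, starting at $0\in\mathcal E$. The subgaussian maximal inequality gives
$$\mathbb E\sup_{u\in\mathcal E}|\langle\xi,a(u)\rangle|=O\Big(t_0+\sum_t\sqrt{t^{-(d-2)/2}M^{-d-5/2}}\Big).$$
Since $d\ge2$, we have $t^{-(d-2)/2}=O(t_0^{-(d-2)/2})=O(M^{d-2+1/4})$. The right-hand side is therefore
$$O\big(M^{-2}(M^{-1/(2d)}+M^{-1/8}\log M)\big).$$
This is at most $\eta M^{-2}$ for large $M$, so a suitable choice of signs exists. $\square$

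**Proof of Theorem 6.3.** Take $\Psi$ and $M$ from Lemma 6.2, for a constant $\eta$ fixed in Step 2.

*Step 1: the instances.* Divide $I$ into $N=\delta^{-d}$ cells of side $\delta$, and let $\Psi_j$ be the copy of $\Psi$ on cell $j$. For $\omega\in\{\pm1\}^N$, put $\Phi_\omega=\sum_j\omega_j\Psi_j$. Let $f_0$ be the standard Gaussian density and $c_1=\frac12\min_If_0$. Let $P_\omega$ have density $f_0+c_1\Phi_\omega$, which lies between $f_0/2$ and $3f_0/2$.

Write $L_\omega$ and $L_0$ for the losses under $P_\omega$ and $f_0$. Any $f=e^{-g}$ of finite loss satisfies
$$L_\omega(f)=L_0(f)+c_1\int\Phi_\omega g,\qquad L_0(f)\ge L_0(f_0).\tag{8}$$
Set $\theta=\delta^2/(C_0M^2)$. The density $f_\omega\propto f_0e^{\theta\Phi_\omega}$ is log-concave by the bound on $\nabla^2\Psi$. Hoeffding's lemma gives $L_0(f_\omega)\le L_0(f_0)+\theta^2/2$. Since $\Phi_\omega$ is orthogonal to quadratics and $\int\Phi_\omega^2=c_0$,
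$$L_\omega(f_\omega)\le L_0(f_0)+\theta^2/2-c_0c_1\theta.$$
Choose $\delta=\Theta(\sqrt\varepsilon)$, with $1/\delta$ an integer, so that $5\varepsilon+\theta^2/2\le c_0c_1\theta/2$. Call a log-concave density $f$ *good for $\omega$* if $L_\omega(f)\le L_\omega(f_\omega)+5\varepsilon$. By (8), a good density satisfies
$$-\sum_j\omega_j\int\Psi_jg\ge c_0\theta/2.\tag{9}$$

*Step 2: removing the boundary part.* Fix $f=e^{-g}$ that is good for at least one $\omega$. Its loss is bounded, so Lemma 2.2 gives $g\ge-O(1)$. Since the density of $P_\omega$ is at least $f_0/2$, it follows that $\int|g|f_0=O(1)$. A convex function is at most its average over a ball around the given point. Thus $g$ is bounded on $[-2,3]^d$ and $\Lambda$-Lipschitz on $[-1,2]^d$, for a constant $\Lambda$ independent of $M$ and $\eta$.

Let $g_j^\partial$ be the function $g^\partial$ formed on cell $j$. Apply Lemma 6.2 to $(g-\ell_j)/D_j$, rescaled to $I$; cells with $D_j=0$ contribute nothing. With (7), this gives
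$$\sum_j\Big|\int\Psi_jg_j^\partial\Big|\le\eta M^{-2}\delta^d\sum_jD_j=O(\eta\theta).$$
The implied constant does not depend on $M$ or $\eta$. Fix $\eta$ so that this sum is at most $c_0\theta/4$. Put $r_j=\int\Psi_j(g_j^\partial-g)$, which depends on $f$ but not on $\omega$. By (9),
$$\langle\omega,r\rangle\ge c_0\theta/4\quad\text{whenever }f\text{ is good for }\omega.\tag{10}$$

*Step 3: the remainder is spread out.* We use the argument behind Alexandrov's maximum principle. Let $m_j$ be the supremum of $g_j^\partial-g$ on cell $j$. If $m_j>0$, choose an interior point $x$ where the difference exceeds $m_j/2$. Let $\ell$ be a supporting affine function of $g_j^\partial$ at $x$. Then $\ell\le g$ on the boundary of the cell.

Let $\|p-\nabla\ell\|<m_j/(2\sqrt d\,\delta)$. For every boundary point $x'$,
$$g(x')-g(x)-\langle p,x'-x\rangle\ge m_j/2-\langle p-\nabla\ell,x'-x\rangle>0.$$
By convexity, $g-\langle p,\cdot\rangle$ attains its global minimum, and all its minimizers lie in the interior of cell $j$. The balls of slopes $p$ obtained from different cells are therefore disjoint. They all lie in the ball of radius $\Lambda$. Comparing volumes gives $\sum_jm_j^d=O(\delta^d)$.

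Since $d\ge2$ and $|r_j|\le\delta^dm_j$, Hölder's inequality yields
$$\|r\|_2^2\le\delta^{2d}N^{1-2/d}\Big(\sum_jm_j^d\Big)^{2/d}=O(\delta^4/N).$$
As $\theta=\Theta(\delta^2)$, Hoeffding's inequality and (10) show that $f$ is good for at most an $e^{-\Omega(N)}$ fraction of all $\omega$.

*Step 4: finite data and counting.* Let $\sigma$ be as in Lemma 2.3. For each $\omega$, choose a finite data set whose empirical distribution $R_\omega$ is within Wasserstein-1 distance $\sigma\varepsilon$ of $P_\omega$. These distributions are $\alpha$-conditioned.

Suppose that $f$ is $\varepsilon$-optimal for $R_\omega$. Both $f$ and $f_\omega$ lie in $\mathcal F_\kappa$. Shifted densities have $(1/\sigma)$-Lipschitz logarithms, so their losses under $R_\omega$ and $P_\omega$ differ by at most $\varepsilon$. Using also Lemma 2.3,
$$L_\omega(f^\varepsilon)\le L_{R_\omega}(f)+2\varepsilon\le L_{R_\omega}(f_\omega^\varepsilon)+3\varepsilon\le L_\omega(f_\omega)+5\varepsilon.$$
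Thus $f^\varepsilon$ is good for $\omega$.

By averaging, we can fix the randomness so that the decoder succeeds for at least half of all $\omega$. It then has at most $2^{s+1}$ possible outputs. By Step 3, each output succeeds for at most an $e^{-\Omega(N)}$ fraction. Hence $2^{s+1}e^{-\Omega(N)}\ge1/2$, and $s=\Omega(N)=\Omega(\varepsilon^{-d/2})$. $\square$
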